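# Full-Multiplier ADMM for Deep ReLU Networks: Resolvent Stability Beyond Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ADMM for training deep ReLU networks with a multiplier on every layer constraint, one sweep per multiplier update, and no smoothing. Taylor et al. (2016) reported this method to be unstable, and later convergence proofs require smooth activations, relaxed constraints, or inner loops. Our analysis rests on the invertibility of the state Jacobian, which is uniform over ReLU slopes just as that of a discounted Bellman operator is uniform over policies. For a network with $n$ stages, give stage $i$ the penalty $(k+t_0)^{1-i\zeta}$ at iteration $k$ and the weights a proximal parameter $k+t_0$, where $0<\zeta<1/n$ and $t_0$ is large. We prove that the iterates stay bounded, the regularized loss converges, and every cluster point is critical in the sense used for backpropagation. Depth, width, and data are arbitrary. Both the growth of the penalties and their unequal rates matter. With bounded penalties, no run converges to a feasible point on a one-neuron problem with a strongly convex objective. With slowly growing penalties in any fixed proportions, an open set of initializations can converge to a noncritical point. Finally, equal penalties with a small dual step reach squared KKT residual $O(T^{-2/3})$ in $T$ sweeps.

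## 1 Introduction

ADMM trains a network by making the layer outputs independent variables and imposing the forward equations as constraints. For ReLU networks, the block updates are then least-squares problems or scalar comparisons. Taylor et al. [2] proposed this approach. They found the conventional version, with a multiplier for each constraint, to be "highly unstable", and kept only the output multiplier. Convergence has since been proved for smooth activations [4,5], for penalized relaxations [3,6], and for double-loop methods [7–10]. To our knowledge, it has remained open whether the conventional single-loop method can be made to converge on ReLU networks.

The obstacle is that multipliers jump when a unit switches on or off, so their increments cannot be bounded by primal increments. We approach it through an idea that Peng [1] developed for reinforcement learning. There, the uniformly bounded resolvent $(I-\gamma P_\pi)^{-1}$ gives a formula for the multiplier and bounds the iterates before any descent argument begins. In a network, the ReLU slopes $J$ take the place of the policy. The state Jacobian $M_J$ is block triangular with identity diagonal, and a backward sweep gives
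$$\lambda^{k+1}=M_J^{-\top}(c+e^k),$$
where $c$ is the loss gradient and $e^k$ records the motion of the states. The inverse is discontinuous in the iterates, but it is bounded for every $J$.

The proof has three steps. A coupled state and multiplier estimate first bounds all iterates under arbitrary switching. We then average over many sweeps. Switching leaves forces that do not average to zero, but they act only on preactivations that remain at zero, so they do no work and the loss decreases. Finally, we bound these forces by the ratio of consecutive penalties, and remove them by sending that ratio to zero.

We obtain four results. First, ADMM with the standard dual step and penalties growing at different rates converges to the critical set, without any boundedness assumption (Theorem 4.6). Second, a small fixed ratio $q$ still gives a convergent loss and criticality up to $O(q)$ (Theorem 4.5). Third, a small dual step permits equal penalties and gives a finite-time KKT bound (Theorem 5.1). Fourth, two counterexamples show that neither bounded penalties nor a common increasing penalty suffice for the standard method (Proposition 6.1 and Theorem 6.2).

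## 2 Related Work

**ADMM for neural networks.** The closest single-loop theorem is due to Zeng et al. [4]. It keeps all constraints, expresses multipliers through primal variables, and uses layer-dependent penalties. It requires a bounded, twice differentiable activation. Xu, Li, and Xing [5] treat smooth residual networks. The analyses in [3,6] replace activation constraints by fixed penalties. For ReLU and leaky ReLU, the methods in [7–10] solve an augmented Lagrangian subproblem to a tolerance before each multiplier update. The recent paper [10] proves convergence of such a method and offers its single-sweep ADMM as a practical variant without a corresponding theorem.

**Multiplier control.** Our dual representation and the order of our estimates come from [1]. That paper also uses Lipschitz continuity of the resolvent, which fails here. Lin et al. [11] analyze fixed-penalty ADMM with linear constraints under prox-regularity and subtransversality. The graph of ReLU is not prox-regular at its corner. Small dual steps are a known device, and give comparable rates for other problem classes [12,13]. Multipliers were identified with backpropagated errors in [14], and ReLU slopes with policies in [15].

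**Nonsmooth dynamics.** We use the continuous-time method of [16,17] and the criticality notion of Bolte and Pauwels [18]. Lemma 4.3 is a version of the principle that forces normal to strata preserve the chain rule [19]. Our weak criticality parallels weak stationarity for complementarity constraints [20], and our boundedness argument is in the spirit of [21].

| Reference | Activation | Layer constraints | Loops | Guarantee |
|---|---|---|---|---|
| [2] | ReLU | Hidden ones penalized | One | None |
| [6] | Includes ReLU | Hidden ones penalized | One | Criticality for the relaxation |
| [4,5] | Smooth | Exact | One | KKT convergence |
| [9,10] | ReLU | Exact | Two | KKT cluster points |
| **Theorem 4.6** | **ReLU** | **Exact** | **One** | **Critical cluster points, standard dual step** |
| **Theorem 5.1** | **ReLU** | **Exact** | **One** | **Squared KKT residual $O(T^{-2/3})$, small dual step** |

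## 3 Network Model and Algorithm

Let $x_0$ contain all training inputs and let $\theta\in\mathbb R^d$ contain all weights. The network has $n$ stages $x_i=f_i(\theta,x_{i-1})$, each of one of two types.

- A *linear stage* is affine in each of its two arguments separately.
- An *activation stage* has $f_i(\theta,v)_j=\max\{v_j,\alpha_{ij}v_j\}$, with $\alpha_{ij}\in[0,1]$.

This includes biases, convolutions, and shared weights. Skip connections are obtained by carrying coordinates with $\alpha_{ij}=1$. Write $x=(x_1,\dots,x_n)$ and $R_i(\theta,x)=f_i(\theta,x_{i-1})-x_i$. The training problem is
$$\min_{\theta,x}\ r(\theta)+\ell(x_n)\quad\text{subject to}\quad R(\theta,x)=0.$$
We denote the forward pass by $X(\theta)$ and set $F(\theta)=r(\theta)+\ell(X_n(\theta))$.

**Assumption 3.1 (Loss and weight decay).** The loss $\ell$ is nonnegative, convex, and definable in an o-minimal structure, and $\nabla\ell$ is Lipschitz. The regularizer is $r(\theta)=\frac\omega2\|\theta-\theta_a\|^2$, with $\omega>0$ and any anchor $\theta_a$.

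This assumption is in force throughout. Squared, logistic, and softmax cross-entropy losses satisfy it. Ordinary weight decay is the case $\theta_a=0$.

### 3.1 Slopes and criticality

Let $\mathcal J(\theta,x)$ be the set of tuples $J=(J_2,\dots,J_n)$ of the following form. At a linear stage, $J_i$ is the Jacobian of $f_i(\theta,\cdot)$. At an activation stage, $J_i$ is diagonal, and its $j$th entry is a subgradient of the activation at $x_{i-1,j}$. Define
$$(M_Jv)_1=v_1,\qquad (M_Jv)_i=v_i-J_iv_{i-1},\qquad c(x)=(0,\dots,0,\nabla\ell(x_n)).$$
Let $B_i(x)=D_\theta f_i(\theta,x_{i-1})$, which does not depend on $\theta$, and let $B(x)$ stack these matrices. A coordinate $x_{i,j}$ is a *kink* if stage $i+1$ is an activation, $\alpha_{i+1,j}<1$, and $x_{i,j}=0$.

**Definition 3.2 (Critical and weakly critical points).** With $x=X(\theta)$, put
$$\mathcal D(\theta)=\operatorname{conv}\{\nabla r(\theta)+B(x)^\top M_J^{-\top}c(x):J\in\mathcal J(\theta,x)\},$$
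$$\mathcal W(\theta)=\{\nabla r(\theta)+B(x)^\top\lambda: M_J^\top\lambda=c(x)\text{ in every coordinate that is not a kink}\}.$$
The second set does not depend on the choice of $J\in\mathcal J(\theta,x)$. The point $\theta$ is *critical* if $0\in\mathcal D(\theta)$, and *weakly critical* if $0\in\mathcal W(\theta)$.

The map $\mathcal D$ is the conservative field of backpropagation [18]. It contains the Clarke subdifferential and is contained in $\mathcal W$. At points without kinks, both sets equal $\{\nabla F(\theta)\}$.

### 3.2 Full-multiplier ADMM

The augmented Lagrangian at iteration $k$ is
$$\mathcal L_k(\theta,x,\lambda)=r(\theta)+\ell(x_n)+\sum_{i=1}^n\Big(\langle\lambda_i,R_i\rangle+\frac{\beta_{i,k}}2\|R_i\|^2\Big).$$

**Algorithm 1.** Given $\theta^0$, set $x^0=X(\theta^0)$ and $\lambda^0=0$. For $k=0,1,\dots$:

1. Set $\theta^{k+1}=\arg\min_\theta\ \mathcal L_k(\theta,x^k,\lambda^k)+\frac{\beta_{0,k}}2\|\theta-\theta^k\|^2$.
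2. For $i=n,\dots,1$, let $x_i^{k+1}$ be any global minimizer of $\mathcal L_k$ in $x_i$, with the other variables at their latest values.
3. Set $\lambda_i^{k+1}=\lambda_i^k+\beta_{i,k}R_i(\theta^{k+1},x^{k+1})$ for all $i$.

Every subproblem is coercive. Step 1 is ridge regression, and the $x_n$ update is a proximal step for the loss. Each other update is least squares or a coordinatewise comparison of two quadratics.

We use the schedules
$$\beta_{i,k}=q^i\,t_k^{\,1-i\zeta}\quad(0\le i\le n),\qquad 1\le t_k\le t_{k+1}\le t_k+1,\tag{1}$$
where $q>0$ and $0\le\zeta<1/n$. Consecutive penalties have ratio $q_k=qt_k^{-\zeta}$. The schedule is *proportional* if $\zeta=0$ and *graded* if $\zeta>0$. Set $\bar q=q$ in the first case and $\bar q=0$ in the second.

## 4 Resolvent Bounds and Averaged Descent

Write $\Delta v^k=v^{k+1}-v^k$ and $R^k=R(\theta^k,x^k)$. For block vectors, let $\|v\|_\infty=\max_i\|v_i\|$. Define
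$$e_i^k=\beta_{i,k}\big(f_i(\theta^{k+1},x_{i-1}^{k+1})-f_i(\theta^{k+1},x_{i-1}^k)\big).$$

**Lemma 4.1 (Dual representation).** For each $k$ there is $J^k\in\mathcal J(\theta^{k+1},x^{k+1})$ such that
$$M_{J^k}^\top\lambda^{k+1}=c(x^{k+1})+e^k.\tag{2}$$
Moreover,
$$\beta_{0,k}\Delta\theta^k+\nabla r(\theta^{k+1})+\sum_iB_i(x^k)^\top\big(\lambda_i^{k+1}-e_i^k+\beta_{i,k}\Delta x_i^k\big)=0.\tag{3}$$

Fix $\rho>0$. The set $\Omega_\rho=\{(\theta,x):\|\theta\|\le\rho+1,\ \|R\|_\infty\le1\}$ is compact. Let $L\ge1$ be a Lipschitz constant of $\nabla\ell$ that also bounds $\|J_i\|$, $\|B_i\|$, $\|\nabla r\|$, and $\|\nabla\ell\|$ on $\Omega_\rho$. Set
$$\kappa=1+L+\dots+L^{n-1},\qquad\Lambda=2\kappa L,\qquad q_\star=\frac1{24nL\Lambda}.$$
Back substitution gives $\|M_J^{-\top}v\|_\infty\le\kappa\|v\|_\infty$ for all slopes whenever $\|\theta\|\le\rho+1$.

**Lemma 4.2 (Stability under arbitrary switching).** Suppose $q_k\le q_\star$ and $\beta_{n,k}\ge1/q_\star$ for all $k$. If $\|\theta^j\|\le\rho$ for all $j\le k$, then
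$$\|\lambda^{k+1}\|_\infty\le\Lambda,\qquad\beta_{i,k}\|R_i^{k+1}\|\le2\Lambda,\qquad\|e^k\|_\infty\le12L\Lambda q_k,$$
$$\beta_{0,k}\|\Delta\theta^k\|\le6nL\Lambda,\qquad\beta_{i,k}\|\Delta x_i^k\|\le12\Lambda.$$

The multipliers may still oscillate forever. The next two lemmas show that the loss decreases despite this.

**Lemma 4.3 (Forces at kinks do no work).** Let $\theta(s)$ be a Lipschitz curve and put $x(s)=X(\theta(s))$. For almost every $s$,
$$\dot x\text{ vanishes at every kink},\qquad M_J\dot x=B(x)\dot\theta\quad\text{for all }J\in\mathcal J(\theta,x).\tag{4}$$
The function $F$ takes finitely many values on weakly critical points. For almost every anchor $\theta_a$, there are finitely many such points.

Assign duration $1/t_k$ to iteration $k$, and interpolate the weights linearly. The total duration is infinite by (1).

**Lemma 4.4 (Averaged descent).** Fix $q$, $\zeta$, and $S>0$. Consider a sequence of runs satisfying the parameter conditions of Lemma 4.2. In run $m$, choose an index $k_m$, with $t_{k_m}\to\infty$. Suppose that $\|\theta^k\|\le\rho$ from the start of each run until time $S$ after $k_m$. Then a subsequence of the interpolations started at $k_m$ converges uniformly on $[0,S]$ to a Lipschitz curve satisfying
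$$\frac{d}{ds}F(\theta(s))\le-\|\dot\theta(s)\|^2\quad\text{almost everywhere}.$$
If this curve is a constant $\bar\theta$, then $\bar\theta$ is weakly critical and $\operatorname{dist}(0,\mathcal D(\bar\theta))\le6nL\Lambda^2\bar q$.

**Theorem 4.5 (Boundedness and convergence of the loss).** For every bounded set $\Theta_0$ there are $q_\star,C>0$ with the following property. Suppose that $\zeta>0$, or that $\zeta=0$ and $q\le q_\star$. For all sufficiently large $t_0$, every run with $\theta^0\in\Theta_0$ has bounded weights, states, and multipliers. If also $t_k\to\infty$, then:

1. $R^k\to0$ and $F(\theta^k)$ converges.
2. Every cluster point $\bar\theta$ is weakly critical and satisfies $\operatorname{dist}(0,\mathcal D(\bar\theta))\le C\bar q$.
3. For almost every anchor, the whole sequence $(\theta^k,x^k)$ converges.

**Theorem 4.6 (Convergence with graded penalties).** Let $\zeta>0$ and let $\theta^0$ range over a bounded set. If $t_0$ is sufficiently large and $t_k\to\infty$, the weights are bounded and all their cluster points are critical. Moreover, for each $\varepsilon>0$, a sufficiently large $t_0$ puts every cluster point within $\varepsilon$ of the critical set, even if $t_k$ is constant.

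The schedule in the abstract is the case $q=1$, $t_k=k+t_0$.

## 5 KKT Complexity with a Small Dual Step

Define the squared KKT residual
$$G(\theta,x,\lambda)=\|\nabla r(\theta)+B(x)^\top\lambda\|^2+\min_{J\in\mathcal J(\theta,x)}\|M_J^\top\lambda-c(x)\|^2+\|R(\theta,x)\|^2.$$
If $G=0$, then $\theta$ is critical, with no convex hull needed.

The *relaxed method* changes Algorithm 1 in three places. It sets $\beta_{i,k}=\beta$ for $0\le i\le n$. It adds $\frac\beta2\|x_i-x_i^k\|^2$ to each state subproblem. It updates $\lambda^{k+1}=\lambda^k+\tau\beta R^{k+1}$. We evaluate $G$ at the companion multiplier $\widetilde\lambda^{k+1}=\lambda^k+\beta R^{k+1}$.

**Theorem 5.1 (Finite-time KKT bound).** For each $\theta^0$ there are $\beta_\star,\tau_\star,C>0$ such that, if $\beta_\star\le\beta\le T$ and $\tau=\tau_0\beta/T$ with $0<\tau_0\le\tau_\star$, then
$$\frac1T\sum_{k=1}^TG(\theta^k,x^k,\widetilde\lambda^k)\le C\Big(\frac\beta T+\frac1{\tau_0\beta^2}\Big).$$

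Taking $\beta=T^{1/3}$ gives $O(T^{-2/3})$. Thus $O(\varepsilon^{-3})$ sweeps produce an iterate with $\sqrt G\le\varepsilon$. In this regime the multipliers move slowly and the penalty enforces feasibility.

## 6 From Stability to Criticality: Two Obstructions

Write $\sigma(z)=\max\{z,0\}$. Both examples have one ReLU neuron, two samples, and squared loss, so $n=2$.

**Proposition 6.1 (Bounded penalties fail).** Let $\theta=w\in\mathbb R$, $z=(w,w)$, and $a=\sigma(z)$, with
$$r(w)=\tfrac12w^2,\qquad\ell(a)=\tfrac12(a_1-1)^2+\tfrac12(a_2+2)^2.$$
Then $F$ is strongly convex. If the $\beta_{i,k}$ are bounded, no run has $(w^k,z^k,a^k)$ converging to a feasible point. This holds for every initialization, block order, and multiplier update rule.

The natural remedy is to increase all penalties together. The next result shows that this can restore feasibility while leading to a wrong limit.

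**Theorem 6.2 (Proportional penalties fail).** For all $\gamma,q>0$ there is a one-neuron problem with $\theta\in\mathbb R^2$ for which $0$ is not critical, and there are constants $b_\star,C$, such that the following holds. Let
$$(\beta_{0,k},\beta_{1,k},\beta_{2,k})=b_k(\gamma,1,q),\qquad b_k\ge b_\star,\qquad|b_{k+1}/b_k-1|\le1/b_\star.$$
Then Algorithm 1 satisfies $\|\theta^k\|\le C/b_k$ for all $k$, for every $\theta^0$ in a nonempty open set. In particular, these runs converge to a noncritical point if $b_k\to\infty$.

Taking $\gamma=1/q$ and $b_k=qt_k$ covers every proportional schedule with large $t_0$. Hence, within the family (1), the guarantee of Theorem 4.6 holds for all problems exactly when $\zeta>0$.

In the example, the first sample switches on and off at every iteration. Through the shared weights, it pushes the second sample back and forth across its kink. The second sample resists only while it is active, so its reaction has a nonzero average. This average cancels the true descent direction at every penalty scale.

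## 7 Conclusion

Full-multiplier ADMM converges to the critical set of a deep ReLU network when its penalties diverge at graded rates. It can fail when they are bounded or proportional. Uniform invertibility supplies the multiplier bound, and averaging replaces the unavailable bound on multiplier increments. The positive results concern full-batch training with weight decay, a backward sweep, and a proximal weight update. For the standard dual step they are asymptotic, and they assert no speed advantage over backpropagation.

## References

[1] Z. Peng. Markovian nonconvex ADMM for reinforcement learning: Bellman-resolvent stability beyond smooth blocks. arXiv, September 2026.

[2] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. ICML, 2016.

[3] W. Gao, D. Goldfarb, F. E. Curtis. ADMM for multiaffine constrained optimization. *Optim. Methods Softw.*, 2020.

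[4] J. Zeng, S.-B. Lin, Y. Yao, D.-X. Zhou. On ADMM in deep learning: Convergence and saturation-avoidance. *JMLR*, 2021.

[5] J. Xu, Y. Li, W. Xing. ADMM algorithms for residual network training: Convergence analysis and parallel implementation. arXiv:2310.15334.

[6] J. Wang, F. Yu, X. Chen, L. Zhao. ADMM for efficient deep learning with global convergence. KDD, 2019.

[7] W.-L. Hwang, S.-S. Tung. Learning DNN networks using un-rectifying ReLU with compressed sensing application. arXiv:2101.06940.

[8] W. Liu, X. Liu, X. Chen. An inexact augmented Lagrangian algorithm for training leaky ReLU neural network with group sparsity. *JMLR*, 2023.

[9] Y. Wang, C. Zhang, X. Chen. An augmented Lagrangian method for training recurrent neural networks. arXiv:2402.13687.

[10] J. Wang, R. Y. D. Xu. Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855.

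[11] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[12] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. NeurIPS, 2019.

[13] K. Deng et al. Adaptive Riemannian ADMM for nonsmooth optimization: Optimal complexity without smoothing. 2025.

[14] Y. LeCun. A theoretical framework for back-propagation. Connectionist Models Summer School, 1988.

[15] S. Gaubert, Y. Vlassopoulos. ReLU and Softplus neural nets as zero-sum turn-based games. arXiv, 2025.

[16] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

[18] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.

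[19] A. S. Lewis, T. Tian. The structure of conservative gradient fields. *SIAM J. Optim.*, 2021.

[20] H. Scheel, S. Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 2000.

[21] C. Josz, L. Lai. Global stability of first-order methods for coercive tame functions. *Math. Program.*, 2024.

[22] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Proof Map and Conventions

The main argument runs in the order
$$\text{dual representation}\Rightarrow\text{stability in a ball}\Rightarrow\text{averaged descent}\Rightarrow\text{no exit from the ball}\Rightarrow\text{convergence}.$$
Appendix D reuses the dual representation and the resolvent bound. Appendix E is independent of the convergence proofs. Unmarked norms are Euclidean or spectral.

We use two standard facts about definable sets [22].

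1. Given finitely many definable subsets of $\mathbb R^d$, there is a finite partition of $\mathbb R^d$ into connected definable $C^1$ manifolds, called cells, such that each subset is a union of cells.
2. If a definable map onto a set $A$ has all fibers of dimension $m$, its domain has dimension $\dim A+m$. The set of points whose fiber has a given dimension is definable. Sets of dimension zero are finite.

## Appendix B. Dual Representation and Stability

**Proof of Lemma 4.1.** Put
$$y_i=\lambda_i^k+\beta_{i,k}\big(f_i(\theta^{k+1},x_{i-1}^k)-x_i^{k+1}\big)=\lambda_i^{k+1}-e_i^k.$$
Optimality in $x_n$ gives $y_n=\nabla\ell(x_n^{k+1})$.

For $i<n$, block $x_{i+1}$ has already been updated when $x_i$ is chosen. The residual of stage $i+1$ at the minimizer is therefore $R_{i+1}^{k+1}$. If that stage is linear, optimality reads $y_i=J_{i+1}^\top\lambda_{i+1}^{k+1}$.

If it is an activation, let $\sigma'_-$ and $\sigma'_+$ be its one-sided slopes at $x_{i,j}^{k+1}$. The one-sided optimality conditions give
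$$\sigma'_-\lambda_{i+1,j}^{k+1}\le y_{i,j}\le\sigma'_+\lambda_{i+1,j}^{k+1}.$$
So the same equation holds for some slope in $[\sigma'_-,\sigma'_+]$. This proves (2).

In the optimality condition for $\theta$, the matrix $B_i(x^k)^\top$ multiplies
$$\lambda_i^k+\beta_{i,k}\big(f_i(\theta^{k+1},x_{i-1}^k)-x_i^k\big)=y_i+\beta_{i,k}\Delta x_i^k.$$
This proves (3). ∎

**Proof of Lemma 4.2.** We use induction on $k$. Since $\beta_{i,k}\le2\beta_{i,k-1}$, the preceding step gives
$$\|\lambda^k\|_\infty\le\Lambda,\qquad\beta_{i,k}\|R_i^k\|\le4\Lambda.$$
These bounds also hold at initialization. As $\beta_{i,k}\ge1/q_\star\ge4\Lambda$, we have $(\theta^k,x^k)\in\Omega_\rho$.

The function $\mathcal L_k$ is convex in $\theta$, so its proximal step satisfies
$$\beta_{0,k}\|\Delta\theta^k\|\le\|\nabla_\theta\mathcal L_k(\theta^k,x^k,\lambda^k)\|\le L+5nL\Lambda\le6nL\Lambda.$$
In particular $\|\theta^{k+1}\|\le\rho+1$.

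Set $Y=\|\lambda^{k+1}\|_\infty$ and $Z=\max_{i\ge1}\beta_{i,k}\|\Delta x_i^k\|$. Then $\|e^k\|_\infty\le Lq_kZ$ and $\|\nabla\ell(x_n^{k+1})\|\le L+Lq_\star Z$. By (2),
$$Y\le\kappa(L+2Lq_\star Z)=\Lambda/2+\Lambda q_\star Z.$$

The definition of the residual gives
$$\beta_{i,k}\Delta x_i^k=e_i^k+\beta_{i,k}B_i(x^k)\Delta\theta^k-\Delta\lambda_i^k+\beta_{i,k}R_i^k.$$
The second term has norm at most $6nL^2\Lambda q_\star\le\Lambda/2$. Therefore
$$Z\le Lq_\star Z+\Lambda/2+(Y+\Lambda)+4\Lambda\le6\Lambda+2\Lambda q_\star Z.$$
Since $2\Lambda q_\star\le1/2$, we obtain $Z\le12\Lambda$. It follows that $Y\le\Lambda/2+12\Lambda^2q_\star\le\Lambda$. The remaining bounds follow from $\beta_{i,k}R_i^{k+1}=\Delta\lambda_i^k$ and $\|e^k\|_\infty\le Lq_kZ$. ∎

**Role.** These estimates never compare $J^k$ with $J^{k-1}$, so they hold however often the units switch.

## Appendix C. Averaging and Convergence

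**Proof of Lemma 4.3.** A Lipschitz function has derivative zero at almost every point of its zero set. Thus, for almost every $s$, each kink coordinate and its activation both have derivative zero. The corresponding row of $M_J\dot x=B\dot\theta$ then holds for any slope. All other rows are the ordinary chain rule. This proves (4).

If $M_J^\top\lambda=c$ away from the kinks, then (4) gives
$$\langle c,\dot x\rangle=\langle\lambda,M_J\dot x\rangle=\langle B^\top\lambda,\dot\theta\rangle.$$
Hence, almost everywhere,
$$\frac d{ds}F(\theta(s))=\langle g,\dot\theta(s)\rangle\quad\text{for all }g\in\mathcal W(\theta(s)).\tag{5}$$

The weakly critical set is definable, so it is a finite union of cells. Any two points of one cell are joined within it by a piecewise $C^1$ curve. Taking $g=0$ in (5) shows that $F$ is constant on each cell.

For the last claim, partition $\mathbb R^d$ into cells on which every coordinate of $X$ has constant sign. Along a $C^1$ curve in such a cell $A$, equations (4) and (5) hold at every time. All elements of $\mathcal W(\theta)$ therefore have the same projection on the tangent space of $A$. So $\dim\mathcal W(\theta)\le d-\dim A$, and the set
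$$\Gamma=\{(\theta,g-\nabla r(\theta)):g\in\mathcal W(\theta)\}$$
has dimension at most $d$. This set does not depend on the anchor.

A point $\theta$ is weakly critical exactly when $\theta_a=\theta+h/\omega$ for some $(\theta,h)\in\Gamma$. The anchors with an infinite fiber under this map form a set of dimension less than $d$, which has measure zero. ∎

**Proof of Lemma 4.4.**

*Part (a): compactness.* By Lemma 4.2, the interpolations are bounded and uniformly Lipschitz. Pass to a subsequence with uniform limit $\theta(s)$. All penalties tend to infinity uniformly on these time intervals, and
$$\|x^k-X(\theta^k)\|_\infty\le\kappa\|R^k\|_\infty.$$
So the states converge uniformly to $x(s)=X(\theta(s))$.

Regard each quantity in (2) and (3) as constant during iteration $k$. These functions are uniformly bounded. After a further subsequence, $\lambda^{k+1}$ converges weakly in $L^2[0,S]$ to some $\lambda(s)$.

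*Part (b): limits of scaled increments.* Suppose that $v^k$ converges uniformly to a Lipschitz curve $v(s)$, and that $\beta_{i,k}\Delta v^k$ is bounded. We claim that
$$\beta_{i,k}\Delta v^k\rightharpoonup\bar q^{\,i}\dot v,\tag{6}$$
where $\bar q^{\,0}=1$.

The integral of the left side over $[s,s']$ is $\sum_kq_k^i\Delta v^k+o(1)$, summed over the iterations in that interval. The numbers $q_k^i-\bar q^{\,i}$ are nonnegative, nonincreasing in $k$, and tend to zero uniformly. Summation by parts shows that the integral tends to $\bar q^{\,i}(v(s')-v(s))$. Together with boundedness, this proves (6).

Put $u_i=\dot x_i-B_i\dot\theta$. At a linear stage $i\ge2$, we have $e_i^k=J_i^k\beta_{i,k}\Delta x_{i-1}^k$, and $J_i^k$ converges uniformly. At an activation stage, apply (6) to the activation of $x_{i-1}^k$. In both cases,
$$e_i^k\rightharpoonup e_i:=\bar q^{\,i}u_i.$$
For $i=1$, both sides vanish.

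*Part (c): limit equations.* Passing to the limit in (3) gives
$$\dot\theta+\nabla r+B^\top\lambda+\sum_i\bar q^{\,i}B_i^\top B_i\dot\theta=0.\tag{7}$$

Now fix a state coordinate. The times at which it is not a kink of $x(s)$ form a relatively open set. On compact subsets of that set, the entries of $J^k$ in the corresponding row of (2) converge uniformly. Hence, almost everywhere,
$$M_J^\top\lambda=c+e\quad\text{away from the kinks}.\tag{8}$$

*Part (d): descent.* By (4) and (8), $\langle c+e,\dot x\rangle=\langle B^\top\lambda,\dot\theta\rangle$. Using (7) and $\dot x_i=u_i+B_i\dot\theta$, we obtain
$$\frac{dF}{ds}=-\|\dot\theta\|^2-\sum_i\bar q^{\,i}\Big(\|B_i\dot\theta\|^2+\langle B_i\dot\theta,u_i\rangle+\|u_i\|^2\Big)\le-\|\dot\theta\|^2.$$

*Part (e): constant limits.* If $\theta(s)\equiv\bar\theta$, then $\dot\theta=0$ and $e=0$. Equations (7) and (8) give $0\in\mathcal W(\bar\theta)$. By (7), the time average of $\nabla r(\theta^{k+1})+B(x^{k+1})^\top\lambda^{k+1}$ tends to zero.

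By (2) and Lemma 4.2, this vector differs from
$$g^k=\nabla r(\theta^{k+1})+B(x^{k+1})^\top M_{J^k}^{-\top}c(x^{k+1})$$
by at most $nL\kappa\cdot12L\Lambda q_k=6nL\Lambda^2q_k$. The map $\mathcal J$ is locally bounded and has closed graph, so $\operatorname{dist}(g^k,\mathcal D(\bar\theta))\to0$ uniformly. Since $\mathcal D(\bar\theta)$ is convex, averaging gives the stated bound. ∎

**Role.** Equation (8) says nothing about the averaged forces at kinks. Part (d) does not need them, and Part (e) bounds their effect by the penalty ratio.

**Proof of Theorem 4.5.** Let $V$ be the finite set of weakly critical values. Choose $a_0\notin V$ with $a_0>\sup_{\Theta_0}F$. Choose $\rho$ such that $F(\theta)\le a_0+1$ implies $\|\theta\|\le\rho$. This fixes $L$, $\Lambda$, $q_\star$, and $C=6nL\Lambda^2$. For large $t_0$, the parameter conditions of Lemma 4.2 hold at every iteration.

*Claim.* Let $a\notin V$ and $b>a$. There is $t(a,b)$ such that no run has indices $k<k'$ with
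$$t_k\ge t(a,b),\qquad F(\theta^k)\le a,\qquad F(\theta^{k'})>b,\qquad\|\theta^j\|\le\rho\ \text{ for all }j<k'.$$

Suppose there are such runs with $t_k\to\infty$. In each, replace $k$ by the last index before $k'$ with $F(\theta^k)\le a$. The interpolations have bounded speed, and $F$ is Lipschitz on the ball of radius $\rho+1$. Thus $F(\theta^k)\to a$, and the time from $k$ to $k'$ is at least some fixed $2S>0$.

Lemma 4.4 gives a limit curve on $[0,S]$ with $F(\theta(0))=a$ and $F(\theta(s))\ge a$. The descent inequality forces this curve to be constant. Then $a\in V$, a contradiction. This proves the claim.

Take $t_0\ge t(a_0,a_0+1)$. If $F(\theta^{k'})>a_0+1$ for some $k'$, the first such index contradicts the claim with $k=0$. So the weights stay in the ball, and Lemma 4.2 bounds the states and multipliers.

Now let $t_k\to\infty$. Lemma 4.2 gives $R^k\to0$ and $\Delta\theta^k\to0$. If $F(\theta^k)$ did not converge, we could choose $a\notin V$ and $b>a$ strictly between its lower and upper limits. This again contradicts the claim.

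Let $\theta^{k_m}\to\bar\theta$, and apply Lemma 4.4 with $S=1$. The limit curve has constant $F$, so it is constant. This proves the second assertion.

Finally, a bounded sequence with vanishing increments has a connected cluster set. For almost every anchor, this set is finite by Lemma 4.3, so it is a single point. Convergence of $x^k$ follows from $R^k\to0$. ∎

**Proof of Theorem 4.6.** The first assertion is Theorem 4.5 with $\bar q=0$.

Suppose the second fails. Then there are runs with $t_0\to\infty$ whose cluster points $\theta_m$ converge to a noncritical point $\bar\theta$. Start run $m$ at an iterate within $1/m$ of $\theta_m$, and apply Lemma 4.4 with $S=1$. The limit curve starts at $\bar\theta$ and cannot be constant. Hence $F(\theta(1))<F(\bar\theta)$.

Choose $a\notin V$ and $b$ with $F(\theta(1))<a<b<F(\bar\theta)$. For large $m$ in the subsequence, the run falls below $a$. It later returns near $\theta_m$, where $F>b$. This contradicts the claim in the preceding proof. ∎

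## Appendix D. Finite-Time Complexity

**Proof of Theorem 5.1.** The Lagrangian $\mathcal L$ no longer depends on $k$. Define $\Phi=\mathcal L+2\|\lambda\|^2/\beta$. Young's inequality gives
$$\Phi\ge r+\ell+\frac\beta4\|R\|^2+\frac{\|\lambda\|^2}\beta\ge0.\tag{9}$$
Let $\Phi_k$ be its value at iterate $k$, so that $\Phi_0=F(\theta^0)$. Set $E=F(\theta^0)+1$ and $\beta_\star=4E$. Choose $\rho$ such that $r(\theta)\le E$ implies $\|\theta\|\le\rho$. Write $\delta_k^2=\|\Delta\theta^k\|^2+\|\Delta x^k\|^2$.

Assume $\Phi_k\le E$. The proximal sweep lowers $\Phi$ by at least $\beta\delta_k^2/2$. By (9), the primal points before and after the sweep both lie in $\Omega_\rho$, and $\|\widetilde\lambda^{k+1}\|\le2\beta$.

The proof of Lemma 4.1, with the state proximal terms included, gives
$$M_{J^k}^\top\widetilde\lambda^{k+1}=c(x^{k+1})+e^k+\beta\Delta x^k.\tag{10}$$
It also gives (3) with $\widetilde\lambda^{k+1}$ in place of $\lambda^{k+1}$. Since $\|e^k\|\le L\beta\delta_k$, uniform invertibility yields
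$$\|\widetilde\lambda^{k+1}\|^2\le C_1(1+\beta^2\delta_k^2),$$
where $C_1\ge1$ is independent of $\beta$, $\tau$, and $T$. Set $\tau_\star=1/(32C_1)$.

The multiplier update changes $\Phi$ by
$$4\tau\langle\widetilde\lambda^{k+1},R^{k+1}\rangle-(3-2\tau)\tau\beta\|R^{k+1}\|^2\le\frac{8\tau}\beta\|\widetilde\lambda^{k+1}\|^2-\frac{\tau\beta}2\|R^{k+1}\|^2.$$
We have $8C_1\tau\le1/4$ and $8C_1\tau/\beta\le1/T$. Therefore
$$\Phi_{k+1}\le\Phi_k-\frac\beta4\delta_k^2-\frac{\tau\beta}2\|R^{k+1}\|^2+\frac1T.$$
By induction, $\Phi_k\le F(\theta^0)+k/T\le E$ for all $k\le T$. Summing gives
$$\sum_{k<T}\beta^2\delta_k^2\le4E\beta,\qquad\sum_{k<T}\|R^{k+1}\|^2\le\frac{2ET}{\tau_0\beta^2}.$$

The map $B$ is affine and $\|\widetilde\lambda^{k+1}\|\le2\beta$, so
$$\|(B(x^{k+1})-B(x^k))^\top\widetilde\lambda^{k+1}\|=O(\beta\delta_k).$$
Equations (3) and (10) now give
$$G(\theta^{k+1},x^{k+1},\widetilde\lambda^{k+1})\le C_2\beta^2\delta_k^2+\|R^{k+1}\|^2,$$
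with $C_2$ independent of $\beta$, $\tau$, and $T$. Average over $k<T$. ∎

**Role.** Here the resolvent bounds the size of the companion multiplier, which is enough to absorb a small dual step.

## Appendix E. The Counterexamples

**Proof of Proposition 6.1.** The objective is $F(w)=\frac12w^2+\sigma(w)^2+\sigma(w)+\frac52$, which is strongly convex.

Suppose the primal iterates converge to a feasible point with weight $w$. Since the penalties are bounded, all penalty and proximal contributions to the block optimality conditions tend to zero. For suitable slopes $J^k$, these conditions give
$$\lambda_2^k\to(\sigma(w)-1,\ \sigma(w)+2),\qquad\lambda_1^k-J_2^k\lambda_2^k\to0,\qquad w+\lambda_{1,1}^k+\lambda_{1,2}^k\to0.$$
If $w>0$, they imply $3w+1=0$. If $w<0$, they imply $w=0$. Hence $w=0$ and $\lambda_{2,1}^k\to-1$.

Pass to a subsequence along which the penalties converge and $\lambda_{1,1}^k\to\bar\lambda$. Taking limits in the subproblem for $z_1$ shows that $0$ minimizes a function of the form
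$$h(z)=-\bar\lambda z-\sigma(z)+O(z^2).$$
But $h(0)=0$, while $h(z)+h(-z)=-|z|+O(z^2)<0$ for small $z\ne0$. This is a contradiction. ∎

**Proof of Theorem 6.2.** Write $\theta=w$, $z=U^\top w$, and $a=\sigma(z)$. Take
$$U=h\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad\ell(a)=\tfrac12\|a-y\|^2,\qquad y=(1,0),\qquad r(w)=\tfrac12\|w-\theta_a\|^2.$$
We choose $h>0$ and $\theta_a$ below. Put
$$H=\gamma I+UU^\top,\qquad K=U^\top H^{-1}U,\qquad\nu=\sqrt{1+q}.$$
Since $K=I-\gamma(\gamma I+U^\top U)^{-1}$ and $(U^\top U)_{21}=-h^2$, we have $K_{21}<0$. Also $K\to0$ as $h\to0$.

*Part (a): scaled iteration.* Record the state as $(b_{k-1}w^k,b_{k-1}z^k,\lambda_1^k,\lambda_2^k)$, with $b_{-1}=b_0$, and call its components $(w,z,p,\mu)$. The old value of $a$ does not enter the next iteration.

Iteration $k$ first multiplies $w$ and $z$ by $b_k/b_{k-1}$. With $\epsilon=1/b_k$, it then computes
$$\begin{aligned}
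(H+\epsilon I)w^+&=\gamma w+U(z-p)+\theta_a,\qquad v=U^\top w^++p,\\
m&=-y+\frac{\epsilon}{q+\epsilon}\big(y+\mu+q\sigma(z)\big),\\
z^+&\in\arg\min_{z'}\ \tfrac12\|z'-v\|^2+\langle m,\sigma(z')\rangle+\tfrac q2\|\sigma(z')-\sigma(z)\|^2,\\
p^+&=v-z^+,\qquad\mu^+=m+q\big(\sigma(z^+)-\sigma(z)\big).
\end{aligned}$$
Here $m=a^{k+1}-y$, and we have eliminated $a^{k+1}$ using its optimality condition.

Put $g=q\sigma(z)-m$. In each coordinate, the best nonnegative $z'$ lowers the objective from its value at zero by $\sigma(v+g)^2/(2\nu^2)$. The best nonpositive $z'$ lowers it by $\sigma(-v)^2/2$. For $g\ge0$, the minimizer is therefore unique in the following two cases:
$$z^+=\frac{v+g}{1+q}>0\ \text{ if }g+(1+\nu)v>0,\qquad z^+=v<0\ \text{ if }g+(1+\nu)v<0.\tag{11}$$
In both cases the comparison is strict, so the selected branch persists under small perturbations.

In Parts (b)–(d) we set $\epsilon=0$ and $b_k/b_{k-1}=1$. Then $g=y+q\sigma(z)\ge0$.

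*Part (b): choice of data.* For $v^*=(-\xi,\delta)$, define
$$z^*=\frac{v^*+y}{1+q},\qquad P=v^*-z^*=\frac{qv^*-y}{1+q}.$$
We choose $\xi,h,\delta>0$ so that, in both coordinates,
$$y+(1+\nu)v^*>0,\tag{12}$$
$$y+qz^*+(1+\nu)\big(v^*+P-\tfrac32KP\big)<0,\tag{13}$$
$$v^*-\tfrac12KP<0.\tag{14}$$

At $\xi=1/(1+\nu)$ we have $P_1=-1/\nu$ and $qz_1^*=1-1/\nu$. With $K=0$, the first coordinate of (13) then equals $-2/\nu$. Fix $\xi$ slightly below $1/(1+\nu)$, and then fix $h$ small. The first coordinates of (12)–(14) now hold at $\delta=0$.

At $\delta=0$, the second coordinates of (13) and (14) are negative multiples of $K_{21}P_1$, which is positive. So all six inequalities hold for small $\delta>0$.

Set $\theta_a=UP/2$. Then $\mathcal D(0)=\{-\theta_a-j(h,0):j\in[0,1]\}$. Every element has second coordinate $-hq\delta/(2(1+q))<0$, so $0$ is not critical.

*Part (c): a cycle of period two.* Define
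$$z(w)=\frac{U^\top w+y}{1+q},\qquad p(w)=U^\top w-z(w),\qquad\Sigma(w)=\big(w,\ z(w),\ p(w),\ qz(w)-y\big).$$
Start at $\Sigma(w)$. Suppose the next iteration selects the negative branch in both coordinates, and the one after it selects the positive branch in both. The first gives
$$w'=w-H^{-1}\big(2Up(w)-\theta_a\big),\qquad z'=U^\top w'+p(w),\qquad p'=0.$$
The second ends at $\Sigma(w'')$, where
$$w''=w-H^{-1}U\big(p(w)-P\big).\tag{15}$$

Let $w^*=U^{-\top}v^*$. Then $p(w^*)=P$, so (15) fixes $w^*$. Along this orbit, the first iteration has $v=v^*+P-\frac32KP$ and $g=y+qz^*$. The second has $v=v^*$ and $g=y$. By (11)–(13), the assumed branches are the ones selected.

*Part (d): attraction.* Near $\Sigma(w^*)$ the branches do not change, so the two-step map $\mathcal T$ is affine. Its first iteration always gives $p'=0$ and $z'<0$. Its image therefore lies in the plane $\Sigma(\mathbb R^2)$.

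By (15), the linear part of $\mathcal T$ on this plane is
$$I-\frac q{1+q}H^{-1}UU^\top,$$
whose eigenvalues lie in $(0,1)$. The remaining eigenvalues are zero. Hence $\mathcal T$ is a strict contraction in a suitable norm.

Now take the scaled initial weight $w^0=w^*-H^{-1}\theta_a$. Forward initialization gives $z^0=v^*-\frac12KP$, which is negative by (14). The first iteration has $w^1=w^*$, $v=v^*$, and $g=y$. By (12), it ends at $\Sigma(w^*)$.

*Part (e): the actual iteration.* Choose a small closed ball $\mathcal B$ about $\Sigma(w^*)$ in the contraction norm. For large $b_\star$, all actual two-step maps select the same branches on $\mathcal B$ as $\mathcal T$ does. They converge to $\mathcal T$ uniformly on $\mathcal B$ as $b_\star\to\infty$. Since $\mathcal T$ maps $\mathcal B$ into a strictly smaller concentric ball, they all map $\mathcal B$ into itself once $b_\star$ is large.

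For large $b_\star$, the first iteration also sends a neighborhood of the initial weight in Part (d) into $\mathcal B$. From this neighborhood, the scaled states remain bounded at odd times, and hence at all times. Undoing the scaling gives $\|\theta^k\|\le C/b_k$. ∎

**Role.** The limit $0$ is weakly critical but not critical. Thus the term $C\bar q$ in Theorem 4.5 cannot be replaced by zero, and the grading in Theorem 4.6 cannot be dropped.
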